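# Opportunistic Routing under Unknown Link Processes with Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider opportunistic routing in an $N$-node wireless network whose links have memory, follow an unknown law, and are observed only by paying for a transmission. The link processes are independent across transmitters, transmissions do not interfere, and holding packets and exchanging control messages are free. Regret over a known horizon of $T$ slots is measured against the best centralized policy that knows the model, sees every acknowledgment, and may use duplicates and network coding. We show that this partially observed problem separates, up to $o(T)$, into single-node problems linked by one price per node. This leads to distributed learning algorithms. For every stationary ergodic model, the regret is $o(T)$. If the degree is bounded and the reception sets are Markov with transition probabilities bounded below by a known constant, the regret is $\tilde O(N\sqrt T)$, which is optimal up to logarithmic factors. If the Markov network is also nondegenerate, an algorithm with a sufficiently large tuning parameter and one network-wide exchange of estimates achieves regret $O(\log T)$ with buffers of size $O(\log T)$.**

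***Index Terms*—Opportunistic routing, restless bandit, strong regret, channel memory, distributed algorithms.**

## I. Introduction

In opportunistic routing, the relay of a packet is chosen after the transmission, among the nodes that received it. When the outcomes are independent over time with a known law, Lott and Teneketzis [1] showed that the optimal policy ranks the nodes by an index and gives the packet to the best receiver. When the law is unknown, the same long-run cost can be learned [2]. Logarithmic regret was obtained with probing packets in [3], and without them by Tehrani, Zhao and Javidi [4], whose formulation is our starting point.

These results assume that links are memoryless, and memory can change the optimal route. Consider an ON/OFF Markov link that is ON a fraction $\epsilon\le1/2$ of the time, in bursts of mean length $1/\epsilon$. The index of [1], computed from the one-slot law, charges this link $1/\epsilon$ transmissions per packet. It therefore prefers a memoryless link with success probability $2\epsilon$. However, a node with a backlog can transmit on the bursty link until the first failure and then pause for $\lceil1/\epsilon\rceil$ slots. It obtains at least $1-1/e$ successes per failure on average, and so spends fewer than three transmissions per packet.

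With memory, each transmitter is an arm of a restless bandit [5]: its links evolve whether or not they are used, and are seen only when used. The optimal policy may depend on the observation histories of all nodes. Restless bandits are PSPACE-hard in general, even under a known model [6]. Much of the learning literature therefore uses *weak regret*, measured against the best fixed arm or path [7], [8]. For *strong regret*, measured against the optimal policy, Ortner et al. [9] proved a bound of order $\tilde O(\sqrt T)$ whose coefficient is exponential in the number of arms. A bound of order $\tilde O(T^{2/3})$ with polynomial coefficients is known for birth–death arms, given a planning oracle [10]. Both algorithms are centralized.

In this paper, we show that small strong regret is attainable in opportunistic routing without solving the joint control problem. We assume that the link processes of different transmitters are independent, that transmissions do not interfere, and that control messages are free. We also let nodes hold packets at no cost until a known horizon $T$. The results are as follows.

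1. For every stationary ergodic model, the optimal cost is $TF+o(T)$, where $F$ is determined by single-node problems. One distributed algorithm attains this cost for all such models, with no coding, duplicates or probes (Theorems 1 and 2).
2. If the reception sets are Markov with transition probabilities at least a known $\beta>0$, a distributed algorithm has regret $\tilde O(N\sqrt T)$ for fixed $\beta$, degree and cost scale (Theorem 3). The dependence on both $N$ and $T$ is optimal up to logarithmic factors, even among centralized algorithms (Theorem 5).
3. If the Markov network is also *regular*, in the sense of Section III-C, the regret can be made $O(\log T)$ (Theorem 4). This order cannot be improved in general (Theorem 5). As in [4], a tuning parameter must be large enough for the model. The algorithm uses one network-wide exchange of estimates.

The algorithms in 2) and 3) may send probes, which are charged the full transmission cost.

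The closest work on control is that of Li and Neely [11], who optimize over an inner bound on the capacity region of a single-hop system with known, partially observed Markov channels. For links that are memoryless given a state seen before transmitting, backpressure with receiver diversity is optimal [12]. Smith and Hassibi [13] showed that feedback removes the need for coding in memoryless erasure networks. We know of no earlier strong-regret bound for multi-hop routing over partially observed links with memory.

We use several known ideas. The prices are the multipliers of Whittle's relaxation [5], and coordinating renewal systems through queues is studied in [14]. Theorem 3 combines the proximal backpressure of Yu and Neely [15] with predictive gradient steps [16] and optimistic occupancy measures [17], [18]. Theorem 4 uses the attraction of queues to Lagrange multipliers [19] and Hajek's drift argument [20].

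## II. Problem Statement

The nodes are $\{1,\dots,N\}$, and $N$ is the destination. The index $i$ always ranges over the other nodes. Node $i$ has a neighbor set $\mathcal N(i)\ni i$ of size at most $B$, and belongs to at most $B$ neighbor sets.

Time is slotted, $n=1,\dots,T$. In each slot a packet is generated at node $i$ with probability $\lambda_i$, independently over time. We call $i$ a *source* if $\lambda_i>0$.

Let $S_i(n)\subseteq\mathcal N(i)$, with $i\in S_i(n)$, be the set of nodes that would receive a transmission by $i$ in slot $n$. Each process $\{S_i(n)\}_n$ is stationary, ergodic, and unaffected by the routing decisions. The links of one transmitter may depend arbitrarily on each other. The processes $S_1,\dots,S_{N-1}$ and the arrival processes are mutually independent.

In each slot, node $i$ either stays silent or transmits one packet at cost $c_i$. If it transmits, it observes $S_i(n)$ and hands the packet to one node of $S_i(n)$, possibly itself. If it is silent, it observes nothing about its links. It may also drop packets or transmit blank probes. Each generated packet that is not delivered by slot $T$ costs $R$, where $0<c_i\le R$. This penalty is equivalent to the delivery reward of [4]. Unlike [4], we count the horizon in slots, allow holding, and limit each node to one transmission per slot.

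Let $J_T$ be the expected total cost of an algorithm. Let $J_T^*$ be the least expected cost of a centralized causal policy that knows the model and sees all arrivals and all observed reception sets. This policy may also duplicate and code. Payloads lie in a finite alphabet of size at least two. Each transmission carries one symbol of this alphabet, which may be any function of the observation history and of the symbols the node has generated or received. The schedule and the control messages do not depend on the payloads. A packet is delivered if the destination can recover it for all values of the payloads. The regret is
$$U_T=J_T-J_T^*.$$

**Problem (P)** Without knowing the laws of the links or of the arrivals, choose the transmission times and the relays so as to minimize the order of $U_T$.

An algorithm is *distributed* if each node uses only its own observations, its own queue, and messages from nodes with which it shares a link. The rate results need the following assumption.

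**Assumption M** Each $S_i$ is a Markov chain on an unknown family $\mathcal X_i$ of sets, and $P_i(x,y)\ge\beta>0$ for all $x,y\in\mathcal X_i$.

In particular, $|\mathcal X_i|\le1/\beta$. Every memoryless local broadcast model satisfies Assumption M for some $\beta$. So does a node with independent *Gilbert–Elliott links*, by which we mean ON/OFF chains with $0<p_{01}<p_{11}<1$.

## III. Centralized Opportunistic Routing under a Known Model

### A. A Lower Bound on the Optimal Cost

A *price vector* is an element of $\mathcal V=\{v\in[0,R]^N:v_N=0\}$. The *profit* of a transmission by $i$ with outcome $S$ is
$$g_i^v(S)=v_i-\min_{j\in S}v_j-c_i.$$
A *timing rule* of length $\ell$ decides in each of $\ell$ slots whether to transmit, as a function of the node's own observations within those slots. Let $\Gamma_i(\ell,v)$ be the largest expected total profit of such a rule. Define
$$\rho_i(v)=\sup_{\ell}\frac{\Gamma_i(\ell,v)}{\ell},\qquad D(v)=\sum_i\big(\lambda_iv_i-\rho_i(v)\big),\qquad F=\max_{v\in\mathcal V}D(v).$$

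Rules can be concatenated, so $\Gamma_i$ is superadditive in $\ell$ and the supremum is also a limit. We have $0\le\rho_i(v)\le v_i$, and $\rho_i$ is 2-Lipschitz in the maximum norm. Also $F\ge D(0)=0$. For a memoryless node, $\rho_i(v)=(\mathbb E g_i^v)^+$.

**Theorem 1:** For every model of Section II and every $T$, $\;J_T^*\ge TF$.

*Proof:* Fix $v\in\mathcal V$ and a realization of the links, the arrivals and the policy's randomization. For $a\in[0,R)$, let $\Omega_a=\{j:v_j\le a\}$. This set contains the destination.

Fix the payloads generated in $\Omega_a$. Everything the destination knows is then a function of the symbols sent from outside $\Omega_a$ and received inside it. By counting, the number of delivered packets generated outside $\Omega_a$ is at most the number of these transmissions. Integrating over $a$ gives
$$\sum_{\text{delivered}}v_{\text{origin}}\le\sum_{\text{transmissions}}\Big(v_i-\min_{j\in S}v_j\Big).$$
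Hence
$$\text{cost}\ \ge\ \sum_{\text{packets}}v_{\text{origin}}-\sum_{\text{transmissions}}g_i^v(S)+\sum_{\text{undelivered}}(R-v_{\text{origin}}).\tag{1}$$

Now condition on the arrivals, the randomization, and all processes $S_j$ with $j\ne i$. By independence, the law of $S_i$ is unchanged. The decisions of node $i$ become a timing rule of length $T$, so its expected profit is at most $T\rho_i(v)$. The last sum in (1) is nonnegative. Taking expectations gives $J_T^*\ge TD(v)$. ∎

To bound the regret, it is therefore enough to bound $J_T-TF$.

### B. The Single-Node Problem for Markov Links

Suppose Assumption M holds. Fix a node and $v\in\mathcal V$, and drop them from the notation. Write $\operatorname{sp}(h)=\max h-\min h$.

A *waiting rule* $\phi$ schedules the next transmission $\phi(x)\ge1$ slots after a transmission with outcome $x$. The outcomes then form a chain with kernel $P^{\phi(x)}(x,y)\ge\beta$ and stationary law $\pi_\phi\ge\beta$. The mean wait and the profit per slot are
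$$\bar w_\phi=\sum_x\pi_\phi(x)\phi(x)\ \ge\ \beta\max_x\phi(x),\qquad \sigma(\phi,v)=\frac{\pi_\phi g}{\bar w_\phi}.\tag{2}$$
Let $\sigma_W$ be the maximum of $\sigma(\phi,v)$ over rules with waits at most $W$, and put $\varepsilon_W=(1-\beta)^WR/\beta$.

For a function $h$ and a number $\sigma$, define the residual
$$r(x,w)=h(x)+\sigma w-P^w(g+h)(x).$$
Given the observation history of the whole network, the current state has law $P^w(x,\cdot)$ if the node last observed $x$, $w$ slots ago. Hence, if $t_0<\dots<t_p$ are its transmission times in a fixed window and $x_0,\dots,x_p$ are the outcomes,
$$\mathbb E\sum_{s=1}^pg(x_s)=\mathbb E\Big[\sigma(t_p-t_0)+h(x_0)-h(x_p)-\sum_{s=1}^pr(x_{s-1},t_s-t_{s-1})\Big].\tag{3}$$

**Lemma 1:** Under Assumption M, the following hold for every $W$.

(a) There is an $h$ with $\operatorname{sp}(h)\le R/\beta$ whose residual, for $\sigma=\sigma_W$, satisfies $\min_{w\le W}r(x,w)=0$ for all $x$. If $\phi$ has waits at most $W$ and attains $\sigma_W$, then $r(x,\phi(x))=0$ for all $x$.

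(b) $\sigma_W^+\le\rho\le\sigma_W^++\varepsilon_W$.

(c) Given any history, the expected profit in the next $n$ slots is at most $n\rho+2R/\beta$ under any policy. It is at least $n\sigma(\phi,v)-5RW/\beta$ if the node transmits within the first $W$ slots and then follows a rule $\phi$ with waits at most $W$.

*Proof:* Every row of every $P^w$ has all entries at least $\beta$. The map
$$h\mapsto\max_{w\le W}\{P^w(g+h)-\sigma_Ww\}\tag{4}$$
therefore contracts the span by the factor $1-\beta$, and it fixes some $h$ up to an additive constant. Averaging against $\pi_\phi$ shows that this constant is $\max_\phi(\pi_\phi g-\sigma_W\bar w_\phi)=0$.

We have $\operatorname{sp}(h)\le(1-\beta)\operatorname{sp}(g+h)$ and $\operatorname{sp}(g)\le R$. Thus both $h$ and $g+h$ have span at most $R/\beta$. For an optimal $\phi$, the nonnegative numbers $r(x,\phi(x))$ have $\pi_\phi$-mean zero. This proves (a).

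For $w>W$, each value of $P^w(g+h)$ is an average of values of $P^W(g+h)$, whose span is at most $\varepsilon_W$. With $\sigma=\sigma_W^+$ we thus have $r\ge-\varepsilon_W$ for all $w$. By (3), every policy earns at most $n(\sigma_W^++\varepsilon_W)+2R/\beta$ in expectation.

For a single rule $\phi$, the same contraction gives a function of span at most $R(1+W)/\beta$ for which $r(x,\phi(x))=0$ with $\sigma=\sigma(\phi,v)$. Since $|g|\le R$ and $t_p-t_0\ge n-2W$, identity (3) gives the lower bound in (c). Letting $n\to\infty$ in the two bounds gives (b). Letting $W\to\infty$ in the first gives the upper bound in (c). ∎

### C. Regular Networks

To *delete* a node is to stop using it as a transmitter or relay. Its acknowledgments are still observed. Deletion cannot decrease $F$. Go through the nodes $i$ that are not sources in the order of their labels, and delete each one whose deletion leaves $F$ unchanged. We call the remaining network the *core*. By monotonicity, deleting any further such node from the core increases $F$.

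**Definition:** A network satisfying Assumption M is *regular* if, on its core,

- $D$ has a unique maximizer $v^*$, and
- every node $i$ is memoryless or has $\rho_i(v^*)>0$.

**Proposition 1:**

(1) *Memoryless links.* A memoryless network whose only source is node 1, with $\lambda_1<\min_ic_i/R$, is regular. Moreover, $F=\lambda_1V_1$, where $V$ is the index of [1].

(2) *Bursty links.* Suppose each node is memoryless or has independent Gilbert–Elliott links. Then the network is regular for almost every $\lambda\in(0,1)^{N-1}$ at which $\partial F/\partial\lambda_i<R$ for all $i$.

The condition in (2) says that an extra packet is worth delivering. By Theorem 1 and convexity of $F$ in $\lambda$, it holds if, for some $s>0$, each load $\lambda+se_i$ can be carried with $o(T)$ expected losses and $R>\sum_jc_j/s$.

*Proof:* (1) By [1], the optimal cost of one packet solves
$$V_N=0,\qquad V_i=\min\Big\{R,\ c_i+\mathbb E\min_{j\in S_i}V_j\Big\},$$
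and a stationary index policy attains it. Thus $\mathbb Eg_i^V\le0$ and $D(V)=\lambda_1V_1$.

Under this policy, let $\mu_i\le R/c_i$ be the expected number of transmissions by $i$, and let $d_i$ be the probability that the packet is dropped at $i$. For $v\in\mathcal V$ and $\mu_i>0$, put $\gamma_i=\mathbb E[v_i-v_{\text{relay}}]-c_i$, so that $\rho_i(v)\ge\gamma_i^+$. Telescoping $v$ along the route gives
$$D(v)-\lambda_1V_1\le\sum_{i:\mu_i>0}(\lambda_1\mu_i\gamma_i-\gamma_i^+)-\lambda_1\sum_id_i(R-v_i)\le0,$$
because $\lambda_1\mu_i<1$. Hence $F=\lambda_1V_1$.

Equality forces $\gamma_i=0$ where $\mu_i>0$, and $v_i=R$ where $d_i>0$. These are the cost equations of the policy, so $v=V$ at every node that it visits. The argument applies to every subnetwork, and deleting an unvisited node leaves $V_1$ unchanged. On the core, therefore, every node is visited and the maximizer is unique.

(2) Every node is a source, so the core is the whole network. The function $F$ is convex in $\lambda$, and each maximizer of $D$ is a subgradient. For almost every $\lambda$, the maximizer is therefore unique and equals $\nabla F$.

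Suppose that a node $i$ with Gilbert–Elliott links has $v_i^*<R$ and $\rho_i(v^*)=0$. Let $v^s=v^*+se_i$ for small $s>0$. Raising $v_i$ does not raise the profit of any other node, so $D(v^s)\le D(v^*)$ gives $\rho_i(v^s)\ge\lambda_is$. By Lemma 1(b), some rule $\phi$ satisfies
$$\lambda_is/2\le\sigma(\phi,v^s)\le\sigma(\phi,v^*)+s/\bar w_\phi\le s/\bar w_\phi.$$
By (2), its waits are at most $W_1=2/(\beta\lambda_i)$. There are finitely many such rules, so one rule $\phi$ occurs along a sequence $s\to0$. It has $\sigma(\phi,v^*)=0$.

Take $W>W_1$ and apply Lemma 1(a) at $v^*$. Since $\sigma_W=0$, the wait $\phi(x)$ maximizes $P^w(g+h)(x)$ over $w\le W$.

The function $g$ is increasing in the reception set. It is not constant, since $g(\{i\})<0=\pi_\phi g$. The map (4) preserves increasing functions, so $h$ is increasing too. Starting from $x=\{i\}$, the links are ON after $w$ slots independently, with probabilities in $(0,1)$ that increase strictly in $w$. Hence $P^w(g+h)(\{i\})$ increases strictly in $w$. This forces $\phi(\{i\})=W>W_1$, a contradiction. ∎

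## IV. Distributed Opportunistic Routing with Learning

### A. Stationary Ergodic Links

Two of our algorithms use the following *backpressure scheme*, with frame length $L$ and buffer level $K$.

- At the start of a frame, node $i$ holds $Q_i\le K$ packets and announces the price $v_i=RQ_i/K$.
- If $Q_i<L$, the node is silent for the frame.
- Each transmitted packet is handed to a receiver of least price.
- At the end of the frame, each node drops the packets it holds in excess of $K$.

All our algorithms are silent in a final incomplete frame.

In one frame, let $A$ be the vector of arrivals, $\Delta$ the change of the queues before dropping, and $E$ the total transmission cost. Note that $|\Delta_i|\le BL$. For $u\in\mathcal V$, let $G(u)$ be the sum of $g_i^u(S)$ over the transmissions in the frame. Let $\tilde G(u)$ be the sum of $u_i-u_{\text{relay}}-c_i$ over the same transmissions. Conservation of packets gives
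$$E+u\cdot\Delta=u\cdot A-\tilde G(u),\qquad \tilde G(u)\le G(u),\qquad \tilde G(v)=G(v).\tag{5}$$

It remains to choose the transmission times. *Algorithm A* sets $L=\lceil T^{1/3}\rceil$ and $K=L^2$. Let $I_\ell$ be the number of timing rules of length $\ell$ at a node. The node takes the largest $\ell$ with $\ell I_\ell\log I_\ell\le\sqrt L$, or $\ell=1$ if there is none. Thus $\ell\to\infty$ as $T\to\infty$.

The node divides each frame into blocks of $\ell$ slots. In each frame it runs a fresh copy of Exp3, with the blocks as rounds, the timing rules as arms, and the profit as reward. Against any fixed sequence of rewards in $[0,1]$, Exp3 with $I$ arms and $n$ rounds has expected regret at most $3\sqrt{nI\log I}$ [21].

**Theorem 2:** For every model of Section II, Algorithm A has $J_T\le TF+o(T)$. Hence $J_T^*=TF+o(T)$ and $U_T=o(T)$.

*Proof:* Let $X_i(u)$ be the largest profit, at prices $u$, that node $i$ could earn in a given frame by using one timing rule in all blocks. We first show that
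$$\mathbb E\sup_{u\in\mathcal V}\big(\rho_i(u)-X_i(u)/L\big)^+\to0.\tag{6}$$
By stationarity, the left side is the same in every frame. Both functions are 2-Lipschitz, so by a finite net it suffices to treat one $u$.

Fix $\epsilon>0$ and a rule $\psi$ of some length $s$ with expected profit at least $s(\rho_i(u)-\epsilon)$. Let $Y_n$ be the profit of $\psi$ started in slot $n$. For each offset in $\{0,\dots,s-1\}$, form a rule of length $\ell$ that starts at this offset and repeats $\psi$ as long as it fits in the block.

The average frame profit of these $s$ rules is $s^{-1}\sum Y_n$, where the sum omits at most $sL/\ell+\ell=o(L)$ slots of the frame. This average is at most $X_i(u)$. The sequence $Y_n$ is bounded, stationary and ergodic, so the $L^1$ ergodic theorem gives (6).

Given the past and the link processes, the rewards seen by Exp3 are fixed and lie in $[-\ell R,\ell R]$. A node with $Q_i\ge L$ therefore earns at least $X_i(v)-6RL^{3/4}$ in conditional expectation, for large $T$. A node with $Q_i<L$ has $\rho_i(v)\le v_i\le R/L$. Since (6) is uniform in the prices,
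$$\mathbb E\,G(v)\ge L\sum_i\mathbb E\rho_i(v)-o(L),$$
uniformly over the frames.

Let $\Psi=R\|Q\|^2/(2K)$. Each dropped packet lowers $\Psi$ by at least $R$. If $\Psi'$ is the value at the start of the next frame, (5) gives
$$E+R\cdot\text{drops}+\Psi'-\Psi\le v\cdot A-G(v)+\frac{RNB^2L^2}{2K}.$$
The expectation of the right side is at most $L\,\mathbb ED(v)+o(L)\le LF+o(L)$. Sum over the frames. The packets left at the end cost at most $RN(K+L)=o(T)$. The remaining claims follow from Theorem 1. ∎

### B. Markov Links

Algorithm A needs buffers much longer than a frame, so that prices change slowly. For regret of order $\sqrt T$, we use frames of length $\sqrt T$ and let prices move by a constant amount per frame. To prevent oscillation, each node is penalized for changing its planned flows.

*Algorithm B* knows $N$, $B$ and $\beta$, and sets
$$\iota=\log(2NT/\beta),\qquad W=\lceil\iota/\beta\rceil,\qquad L=\lceil\sqrt T\rceil.$$
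In the first $4W$ slots, each node sends probes, drops its arrivals, and takes the sets it observes as $\mathcal X_i$. If it later observes another set, it stops transmitting. The remaining time is divided into frames $k=1,\dots,\kappa$ of length $L$.

At the start of a frame, let $n(x,w)$ be the number of times, within earlier frames, that the node observed $x$ and next transmitted $w$ slots later. Let $\hat p(\cdot|x,w)$ be the empirical law of the outcomes of those transmissions. Put $e(x,w)=\min\{1,\sqrt{3\iota/n(x,w)}\}$. If $n(x,w)=0$, take $\hat p=0$ and $e=1$.

A *plan* consists of nonnegative rates $q(x,w,y)$ and $d(y,j)$, for $x,y\in\mathcal X_i$, $w\le W$ and $j\in y$. The first is the rate of observing $x$, waiting $w$ slots and observing $y$. The second is the rate of observing $y$ and choosing relay $j$. Write $q(x,w)=\sum_yq(x,w,y)$ and $q(x)=\sum_wq(x,w)$. A plan must satisfy
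$$q(y)=\sum_{x,w}q(x,w,y)=\sum_{j\in y}d(y,j),\qquad \theta:=\sum_{x,w}w\,q(x,w)\le1,\tag{7}$$
$$q(x,w,y)\ge\beta q(x,w),\qquad |q(x,w,y)-\hat p(y|x,w)q(x,w)|\le e(x,w)q(x,w).\tag{8}$$
Its transmission rate is $a_i=\sum_xq(x)$. Its flow to $j\ne i$ is $f_{ij}=\sum_{y\ni j}d(y,j)$. The plans form a polytope that contains zero.

Let $(Mf)_i=\sum_jf_{ji}-\sum_jf_{ij}$, and let $\Pi$ denote clipping to $[0,R]$. The algorithm is given in Fig. 1. In each frame a node solves one convex quadratic program with $O(W/\beta^2+B/\beta)$ variables, and exchanges $O(1)$ numbers over each link.

---

**Algorithm B at Node $i$**

*Initialization:* $u_i^1=b_i^0=0$ and $f_i^0=0$.

*In frame $k$:*

1. Announce the price $v_i^k=\Pi(u_i^k+Rb_i^{k-1})$.
2. Choose a plan, with rates $(a_i^k,f_i^k)$, that minimizes
$$c_ia_i-\sum_jf_{ij}(v_i^k-v_j^k)+4BR\,\|f_i-f_i^{k-1}\|^2 .$$
Send $f_{ij}^k$ to neighbor $j$.
3. Be active during the first $\lfloor\theta L\rfloor$ slots, starting with a transmission. After outcome $y$, choose relay $j$ with probability $d(y,j)/q(y)$, and wait $w$ slots with probability $q(y,w)/q(y)$. If the queue is empty when a transmission is due, create a blank packet. All nodes treat it as an ordinary packet.
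4. With $A_i^k$ the number of packets generated at $i$ in the frame, set
$$b_i^k=A_i^k/L+(Mf^k)_i,\qquad u_i^{k+1}=\Pi(u_i^k+Rb_i^k).$$

Fig. 1. A distributed algorithm for Markov links.

---

**Theorem 3:** Under Assumption M, for all arrival rates, Algorithm B has
$$U_T=O\big(RB\beta^{-5}\,N\sqrt T\,\log^2(2NT/\beta)\big),$$
where the implied constant is absolute.

*Proof:* *Step 1: A comparison plan.* By the Azuma–Hoeffding inequality and a union bound, the following holds with probability $1-O(1/(NT))$. Every node finds its true state space, and $|\hat p(y|x,w)-P_i^w(x,y)|\le e(x,w)$ at all times. Call this event $\mathcal G$.

Call a plan *exact* if it satisfies (7) and $q(x,w,y)=P_i^w(x,y)q(x,w)$. On $\mathcal G$, exact plans are feasible in every frame. For a collection $z=(a,f)$ of plans, one per node, put
$$\mathcal L(z,v)=c\cdot a+v\cdot(\lambda+Mf).$$
Each waiting rule with waits at most $W$, combined with least-price relaying, gives an exact plan. By Lemma 1(b), the minimum of $\mathcal L(\cdot,v)$ over exact plans is at most $D(v)+N\varepsilon_W$. The minimax theorem therefore gives exact plans $z^*=(a^*,f^*)$ with
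$$\mathcal L(z^*,v)\le F+R/T\quad\text{for all }v\in\mathcal V.\tag{9}$$

*Step 2: The planned cost.* Let $\mathcal L^k$ be $\mathcal L$ with $A^k/L$ in place of $\lambda$. On $\mathcal G$, the optimality condition for the local programs gives
$$c\cdot a^k+v^k\cdot b^k\le\mathcal L^k(z^*,v^k)+4BR\big(\|f^*-f^{k-1}\|^2-\|f^*-f^k\|^2-\|f^k-f^{k-1}\|^2\big).\tag{10}$$

Fix a node, omit its index, and let $y\in[0,R]$. The two clipping steps and Young's inequality give
$$\begin{aligned}
2Rb^k(y-u^{k+1})&\le(y-u^k)^2-(y-u^{k+1})^2-(u^{k+1}-u^k)^2,\\
2Rb^{k-1}(u^{k+1}-v^k)&\le(u^{k+1}-u^k)^2-(u^{k+1}-v^k)^2,\\
2R(b^k-b^{k-1})(u^{k+1}-v^k)&\le R^2(b^k-b^{k-1})^2+(u^{k+1}-v^k)^2.
\end{aligned}$$
Adding them,
$$b^k(y-v^k)\le\frac{(y-u^k)^2-(y-u^{k+1})^2}{2R}+\frac R2(b^k-b^{k-1})^2.\tag{11}$$

Let $Y_i=\max_{1\le k_0\le\kappa+1}\sum_{k=k_0}^{\kappa}b_i^k$. For node $i$, use (11) with $y=0$ before the maximizing $k_0$ and with $y=R$ from then on. Sum over nodes and frames, and add (10) for all $k$.

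Since $\|Mf\|^2\le4B\|f\|^2$, we have, with $A^0=0$,
$$\frac R2\|b^k-b^{k-1}\|^2\le\frac{R}{L^2}\|A^k-A^{k-1}\|^2+4BR\|f^k-f^{k-1}\|^2.$$
The last term cancels against (10). Using $\|f^*\|^2\le N$, we obtain on $\mathcal G$
$$\sum_kc\cdot a^k+R\sum_iY_i\le\sum_k\mathcal L^k(z^*,v^k)+5BRN+\frac R{L^2}\sum_k\|A^k-A^{k-1}\|^2.\tag{12}$$
The vector $A^k$ is independent of $v^k$, and $\mathbb E\|A^k-A^{k-1}\|^2\le NL/2$ for $k\ge2$. By (9), the right side of (12) has expectation at most $\kappa(F+R/T)+O(BRN)$.

*Step 3: The nodes track their plans.* We claim that, on $\mathcal G$ and outside a further event of probability $O(1/(NT))$, the following holds over every run of consecutive frames. The number of transmissions by $i$, and the number of packets it hands to each $j$, differ from $L\sum_ka_i^k$ and $L\sum_kf_{ij}^k$ by at most
$$\mathcal E=O(W^2\beta^{-3}\sqrt T).$$

Fix a node, one of these counts, and a frame with a nonzero plan. Let $\chi\in\{0,1\}$ be the contribution of a transmission to the count, and $\bar\chi(y)$ its mean given the outcome $y$. The planned count per active slot is $\nu=\sum_yq(y)\bar\chi(y)/\theta\le1$.

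Consider the chain of outcomes in which the waits are drawn as in Fig. 1 and the transitions follow $\tilde p(y|x,w)=q(x,w,y)/q(x,w)$. By (7) and (8), its stationary law is $q(x)/a_i$ and its entries are at least $\beta$. Its Poisson equation therefore has a solution $H$ with values in $[0,2W/\beta]$. That is,
$$\xi(x,w):=\sum_y\tilde p(y|x,w)(\bar\chi+H)(y)-\nu w-H(x)$$
has mean zero when $w$ is drawn with probability $q(x,w)/q(x)$.

For consecutive actual outcomes $x,x'$ separated by a wait $w$, with $\chi'$ the contribution of the second,
$$\begin{aligned}\chi'-\nu w+H(x')-H(x)={}&\xi(x,w)+\big[\chi'+H(x')-P^w(\bar\chi+H)(x)\big]\\&+\sum_y\big(P^w(x,y)-\tilde p(y|x,w)\big)(\bar\chi+H)(y).\end{aligned}\tag{13}$$
Sum (13) over the frame. Also include $\xi$ for the last wait, which runs past the active period. Up to $O(W/\beta)$, the left side is the actual count minus the planned count. Over all frames these boundary errors total $O(W\sqrt T/\beta)$.

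The first two terms on the right are martingale differences of size $O(W/\beta)$. By the maximal Azuma inequality, all their partial sums are $O(W\sqrt{T\iota}/\beta)$, with the required probability. On $\mathcal G$, the third term is $O(W\beta^{-2}e(x,w))$.

Fix a pair $(x,w)$. At most $2L$ of its occurrences lie in frames that start with $n(x,w)<L$. In any later frame the count at most doubles, so the $s$th occurrence has $e\le\sqrt{6\iota/s}$. There are at most $W/\beta$ pairs and $T$ occurrences in all. The values of $e$ therefore sum to
$$O\big(LW/\beta+\sqrt{\iota TW/\beta}\big)=O(W\sqrt T/\beta).$$
This proves the claim.

*Step 4: The actual cost.* On the event of Step 3, the transmission cost in the frames is at most $L\sum_kc\cdot a^k+RN\mathcal E$.

Consider the last slot in which node $i$ creates a blank packet, or the start of frame 1 if there is none. Its queue is empty just before that time. Its queue after frame $\kappa$ is therefore at most
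$$1+BL+LY_i+2B\mathcal E.$$
Every undelivered packet is in one of these queues or was generated outside the frames. The total cost is thus at most $L$ times the right side of (12), plus $O(RBN\mathcal E)$.

The cost never exceeds $2RNT$, and $L$ times the right side of (12) is never below $-3RNT$. The exceptional events therefore add only $O(R)$ to the expectation. Hence $J_T\le TF+O(RBN\mathcal E)$, and Theorem 1 completes the proof. ∎

### C. Regular Markov Networks

*Algorithm C* has one integer parameter $m$. It sets $L=m^2$ and $K=\lceil m^3\log T\rceil$.

1. *Exploration.* For $K$ slots, each node sends probes and drops its arrivals. It forms the empirical estimates $\hat P_i$ and $\hat\lambda_i$. Let $\hat\sigma_i$ be (2) computed from $\hat P_i$. Let $\hat\rho_i(v)$ be the positive part of its maximum over rules with waits at most $m$. If $\hat P_i$ is not a positive kernel on the observed sets, take $\hat\rho_i=0$.
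2. *Pruning.* The estimates are shared once. The core is computed as in Section III-C from $\hat\lambda$ and $\hat\rho$, treating an increase of at most $m^{-1/2}$ as no change. This step can be omitted if every node is a source.
3. *Exploitation.* The core runs the backpressure scheme. In a frame with prices $v$, node $i$ is *awake* if $Q_i\ge L$ and $\hat\rho_i(v)>0$. It then uses a rule $\phi$ that attains $\hat\rho_i(v)$. After each outcome $x$, it sets a timer to $\phi(x)$. It transmits in the first slot, at or after expiry, in which it is awake. Timers start at 1 and carry over between frames.

**Theorem 4:** For every regular network there are constants $m_0$ and $C$, depending on the network but not on $m$ or $T$, such that Algorithm C has
$$U_T\le Cm^3\log T\qquad\text{for all }m\ge m_0,\ T\ge3.$$
No node ever holds more than $K+BL=O(m^3\log T)$ packets.

If no bound on $m_0$ is known, $m$ can grow with $T$. This gives regret $O(f(T)\log T)$ for any prescribed $f(T)\to\infty$.

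*Proof:* Below, $C$ and $c$ denote positive constants that do not depend on $m$ or $T$, and $m$ is large. We may assume $K<T$.

*Step 1: The estimates.* Apply the Azuma–Hoeffding inequality to the visit, transition and arrival counts. With probability at least $1-Ce^{-cK/m^2}\ge1-C/T$, the state spaces and the sources are identified, and all entries of $\hat P_i$ and $\hat\lambda$ are within $1/m$ of the truth. The complementary event adds $O(1)$ to the expected cost, so we condition on such estimates.

Write
$$\hat P^w-P^w=\sum_{s=0}^{w-1}\hat P^{w-1-s}(\hat P-P)P^s.$$
Each multiplication by $P$ contracts the $\ell_1$ norm of a zero-sum row by $1-\beta$. The rows of $\hat P^w-P^w$ thus have norm at most $C/m$, uniformly in $w$. The same contraction gives $\|\hat\pi_\phi-\pi_\phi\|_1\le C/m$ for every $\phi$. Since $\pi_\phi\ge\beta$, the two mean waits have ratio $1+O(1/m)$. With Lemma 1(b), this gives
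$$|\hat\pi_\phi g_i^v-\pi_\phi g_i^v|,\quad|\hat\sigma_i(\phi,v)-\sigma_i(\phi,v)|,\quad|\hat\rho_i(v)-\rho_i(v)|\ \le\ C/m,\tag{14}$$
uniformly in $\phi$, $v$ and the subnetwork.

There are finitely many subnetworks, so the pruning step returns the true core. From now on we work on the core, which has the same value of $F$.

*Step 2: Near $v^*$, all decisions are exactly optimal.* Write $\rho_i^*=\rho_i(v^*)$. There is a $\delta>0$, independent of $m$ and $T$, such that the following hold in every frame with $\|v-v^*\|\le\delta$. We call such frames *good* and the others *bad*.

(i) A receiver of least price under $v$ has least price under $v^*$.

(ii) A node with $v_i^*<R$ drops nothing.

(iii) A memoryless node with $\mathbb Eg_i^{v^*}<0$ is asleep.

(iv) A node with $\rho_i^*>0$ is awake, and its rule has $\sigma_i(\phi,v^*)=\rho_i^*$.

For (i), take $\delta$ below half the least nonzero difference between coordinates of $v^*$. Statement (ii) holds because $BL/K\le B/m$. Statement (iii) follows from (14), since $\pi_\phi g_i^v=\mathbb Eg_i^v$ for every $\phi$.

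For (iv), note that $v_i\ge\rho_i(v)\ge\rho_i^*/2$, so the node is awake. By (14), its rule has
$$\sigma_i(\phi,v^*)\ge\rho_i^*-4\delta-C/m.$$
By (2), every rule with $\sigma_i(\phi,v^*)\ge\rho_i^*/2$ has waits at most $W_0=\lceil2R/(\beta\rho_i^*)\rceil$. There are finitely many such rules, so those that do not attain $\rho_i^*$ miss it by a fixed amount. This gives (iv).

*Step 3: Few frames are bad.* Let $Z_k=\|Q^k-Kv^*/R\|$, where $Q^k$ is the queue vector at the start of frame $k$. Dropping is the projection onto the box with sides $[0,K]$. Hence $|Z_{k+1}-Z_k|\le\sqrt NBL$, and
$$Z_{k+1}^2\le Z_k^2+\frac{2K}R(v-v^*)\cdot\Delta+NB^2L^2.$$
By (5),
$$(v-v^*)\cdot\Delta\le(v-v^*)\cdot A-G(v)+G(v^*).$$

Let $\mathbb E_k$ denote expectation given the history before frame $k$. Lemma 1(c) gives $\mathbb E_kG(v^*)\le L\sum_i\rho_i^*+C$. An awake node transmits within $m$ slots. By Lemma 1(c) and (14), it earns at least $L\rho_i(v)-CL/m$ in expectation at prices $v$. A sleeping node has $\rho_i(v)\le C/m$. Therefore
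$$\mathbb E_k[(v-v^*)\cdot\Delta]\le L\big(D(v)-F+C/m\big).$$

The maximizer is unique, so $D(v)\le F-c$ whenever $\|v-v^*\|\ge\delta/2$. Put $z_0=K\delta/(2R)$. If $Z_k\ge z_0$, then $\mathbb E_kZ_{k+1}^2\le Z_k^2-cKL$. Since $Z_k\le\sqrt NK$, this gives $\mathbb E_kZ_{k+1}\le Z_k-cL$.

Take $\tau=c_1/L$ with $c_1$ a small constant, and use $e^y\le1+y+y^2$ for $|y|\le1$. For some constant $c_2>0$,
$$\mathbb Ee^{\tau Z_{k+1}}\le(1-c_2)\,\mathbb Ee^{\tau Z_k}+e^{\tau z_0+1}.$$
Frame $k$ is bad exactly when $Z_k>2z_0$. Iterating and applying Markov's inequality,
$$\Pr(\text{frame }k\text{ is bad})\le\min\{1,(1-c_2)^{k-1}e^{CK/L}\}+Ce^{-cK/L}.$$
Since $K/L\ge m\log T$, the number $Y$ of bad frames satisfies $\mathbb EY\le CK/L$.

*Step 4: The cost.* Let $T'\le T$ be the total length of the complete frames. Consider a node with $\rho_i^*>0$. Take $h$ from Lemma 1(a) at $v^*$ with $W=W_0$, for which $\sigma_{W_0}=\rho_i^*$. Apply (3), starting from the last exploration slot.

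If an interval between consecutive transmissions lies in good frames, including both endpoints, its residual is zero by (iv) and Lemma 1(a). Any other interval, of length $w$, has residual at most $Cw$.

An interval contains $O(m)$ slots of good frames, since the node is awake in those frames. If one of the other intervals meets a good frame, then it is the first interval or it contains a boundary between a good and a bad frame. The other intervals, together with the time after the last transmission, therefore have total length at most $CL(Y+1)$. The node's expected profit at $v^*$ is thus at least $T'\rho_i^*-CK$.

The remaining nodes are memoryless and have $\rho_i^*=0$. Those with $\mathbb Eg_i^{v^*}=0$ have expected profit zero under any timing. The others transmit only in bad frames, by (iii). Using (i) as well, we obtain
$$\mathbb E\sum_{\text{frames}}\tilde G(v^*)\ge T'\sum_i\rho_i^*-CK.$$

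Now sum (5) over the frames with $u=v^*$. The sum of the $\Delta_i$ is at least the number of drops at $i$. The transmission and dropping costs in the frames are therefore at most
$$\sum_{\text{frames}}\big(v^*\cdot A-\tilde G(v^*)\big)+\sum_i(R-v_i^*)\,\text{drops}_i.$$
By (ii), the last sum is at most $CLY$. The expectation is thus at most $T'D(v^*)+CK\le TF+CK$. Exploration and the packets left at the end cost $O(K)$. Theorem 1 completes the proof. ∎

Steps 2 and 3 also describe the policy that is learned. Outside an expected $O(K)$ slots, relays are chosen by the fixed ranking $v^*$, up to ties. Recent link observations are used to decide when to transmit.

### D. Optimality of the Regret Orders

**Theorem 5:** The following hold for every learning algorithm, even a centralized one that uses coding.

(1) There are absolute constants $c>0$ and $T_0$ such that, for all $N\ge4$ and $T\ge T_0$, some network satisfying Assumption M with $B=3$, $\beta=1/4$, $c_i=1$ and $R=4$ gives $U_T\ge cN\sqrt T$.

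(2) There are two regular four-node networks with the following property. If $U_T=O(T^\gamma)$ on the second for some $\gamma<1$, then $U_T=\Omega(\log T)$ on the first.

*Proof:* A *cell* has a source with $\lambda=1/8$ whose transmissions always reach two relays $a$ and $b$. The relays have memoryless links to the destination, with success probabilities $p_a,p_b\in[1/4,3/4]$. Let $p^*=\max\{p_a,p_b\}\ge1/2$ and $\epsilon=|p_a-p_b|$. Our networks consist of cells that share only the destination.

Sending every packet through the better relay keeps the expected backlog bounded. It costs at most $\lambda T(1+1/p^*)+O(1)$ per cell.

Let $A$ be the number of arrivals in a cell, and $n_a,n_b$ the numbers of transmissions by its relays. By the counting argument of Theorem 1, at most $n_a+n_b$ of its packets are delivered. Apply (1) with price $1/p^*$ at both relays and $1+1/p^*\le R-1$ at the source. This gives
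$$U_T\ge\sum_{\text{cells}}\big(\mathbb EX-O(1)\big),\qquad X=\epsilon\,n_{\text{worse}}+(A-n_a-n_b)^+.$$

Take two models with the same $\epsilon$ that differ in one cell, with $b$ worse in the first and $a$ worse in the second. Let $\mathbb P_1,\mathbb P_2$ be the laws of the observation history. In the first model $X\ge\epsilon\min\{n_b,A\}$, and in the second $X\ge\epsilon(A-n_b)^+$. These bounds add up to $\epsilon A$, so
$$\mathbb E_1X+\mathbb E_2X\ge\epsilon\int A\,\min\{d\mathbb P_1,d\mathbb P_2\}.\tag{15}$$

(1) Use $\lfloor(N-1)/3\rfloor$ cells and leave any other nodes isolated. In each cell, give one relay the probability $1/2+\epsilon$ and the other $1/2$. Swapping the relays of one cell changes the law by Kullback–Leibler divergence $O(T\epsilon^2)$.

For $\epsilon=c_0/\sqrt T$ with $c_0$ small, Pinsker's inequality bounds the total variation distance by $\lambda/2$. Since $A\le T$, the right side of (15) is then at least $\epsilon\lambda T/2$. Averaging over all assignments of the better relays proves the claim.

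(2) Use one cell, with $(p_a,p_b)=(1/2,1/4)$ in the first network and $(1/2,3/4)$ in the second. Both are regular by Proposition 1. By the chain rule, $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\mathbb E_1n_b\le4\mathbb E_1X$. The Bretagnolle–Huber inequality states that $\int\min\{d\mathbb P_1,d\mathbb P_2\}\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_2)}$ [22]. Since $A\ge\lambda T/2$ except with exponentially small probability, (15) gives
$$\mathbb E_1X+\mathbb E_2X\ge cT\,e^{-4\mathbb E_1X}-o(1).$$
If $\mathbb E_2X=O(1+T^\gamma)$, this forces $\mathbb E_1X=\Omega(\log T)$. ∎

## V. Conclusion

We studied opportunistic routing over unknown links with memory, for independent, non-interfering transmitters that may hold packets at no cost. In this setting, knowledge of the model, network-wide sharing of link observations, and coding together save only $o(T)$. For Markov links with transition probabilities bounded below and bounded degree, the optimal worst-case strong regret is $N\sqrt T$ up to logarithmic factors, and a distributed algorithm attains it. On regular networks, logarithmic regret is attainable with a sufficiently large tuning parameter.

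Several questions remain open. Theorem 2 covers hidden Markov links but gives no rate for them. The parameter $1/\beta$ in Theorem 3 can be exponential in the node degree. We have not bounded the dependence on $N$ of the constants in Theorem 4. Finally, the proof of Theorem 1 uses independence across transmitters, and it does not extend to models in which one node's observations predict another's links.
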